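# On the likelihood ratio of high-dimensional sample eigenvalues and the order of the population spectral distribution

Claude

*Autonomous unpublished manuscript*

## Summary

The eigenvalues of a Gaussian sample covariance matrix have an exact likelihood with one parameter for each population eigenvalue. We study this likelihood for real Gaussian data when the ratio of the dimension $p$ to the sample size $n$ tends to a constant $c>0$. The population is assumed to have $k$ fixed distinct eigenvalues, each with a positive limiting proportion. For all but at most $k$ values of $c$, we prove that the log likelihood ratio, maximized over all $p$ population eigenvalues in a fixed compact interval of $(0,\infty)$, is bounded in probability. The candidate spectra may have any order and any multiplicities. Two consequences follow under the same assumptions. The unpenalized maximum likelihood estimator recovers smooth spectral functionals at the rate $1/n$ without knowledge of $k$. Penalized likelihood estimates $k$ consistently for all such populations if and only if the penalty per atom tends to infinity and is $o(n^2)$.

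*Key words:* likelihood ratio; Marčenko–Pastur distribution; order estimation; sample covariance matrices; zonal polynomials.

## 1. Introduction

Consider independent observations $\mathbf x_1,\dots,\mathbf x_n$ from $N(0,\Sigma_p)$ in $\mathbb R^p$, with sample covariance matrix $\mathbf S_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. When $p$ is comparable to $n$, the spectrum of $\mathbf S_n$ is a distorted image of the spectral distribution $H_p$ of $\Sigma_p$. A standard model takes the limit of $H_p$, called the population spectral distribution (PSD), to be
$$H=\sum_{l=1}^k t_l\delta_{a_l},$$
where the atoms, the weights and the order $k$ are unknown.

The exact likelihood of the sample eigenvalues goes back to James (1960). It is an integral over the orthogonal group, with $p$ parameters for at most $p$ dependent observations, and high-dimensional methods have mostly avoided it. El Karoui (2008) inverted the Marčenko–Pastur equation. Raj Rao *et al.* (2008) used a Gaussian approximation to a few sample moments, and Kong & Valiant (2017) matched unbiased moment estimates.

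Bai, Chen & Yao (2010) obtained a moment estimator with rate $1/n$ for known $k$. For unknown $k$ they considered a penalized criterion, but pointed out that the right penalty is hard to identify for dependent eigenvalues. They turned to cross-validation instead, and Chen, Delyon & Yao (2011) proved consistency of a cross-validation rule.

The closest results on the exact likelihood are those of Onatski, Moreira & Hallin (2013, 2014). They found the limiting likelihood ratio for $k=1$ and a fixed number of spikes kept below the phase transition. For general $H$, Dobriban (2017) found the best tests among those based on linear spectral statistics. These results do not control a maximum over all spectra.

For mixtures with independent observations, more is known. The maximized likelihood ratio can diverge when the parameter set is unbounded (Hartigan 1985). For Gaussian and Poisson mixtures on a bounded parameter set, it is tight exactly when the true mixing law has finite support (Zhang & Volgushev 2026). Gassiat & van Handel (2013) determined minimal penalties for order estimation.

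Let $\ell(\sigma)$ be the exact log-likelihood of a candidate spectrum $\sigma$, and let $\sigma^0$ be the true spectrum. Suppose that $\sigma^0$ has $k$ fixed values with positive limiting proportions, in the interior of a compact interval $I\subset(0,\infty)$. Suppose also that $\lim p/n$ avoids at most $k$ exceptional values. We prove the following.

(i) The maximized likelihood ratio does not grow with the dimension:
$$\sup_{\sigma\in I^p}\ell(\sigma)-\ell(\sigma^0)=O_P(1).$$
Moreover, any maximizer estimates the moments of $H_p$ at the rate $1/n$.

(ii) Every diverging penalty that is $o(n^2)$ gives a consistent estimate of $k$, with no upper bound on the order and no lower bound on the fitted weights. Neither condition on the penalty can be dropped.

There are two difficulties in (i). All $p$ eigenvalues may move slightly at once, and individual eigenvalues may approach or cross a phase transition. For the first, we use the fact that symmetric polynomials of degree at most $D$ form a space of dimension $e^{O(\sqrt D)}$, whatever the number of variables. For the second, we prove an information inequality that bounds mixed derivatives of the likelihood up to and inside the critical window.

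Section 2 collects the assumptions and the known results that we use. Section 3 proves (i), and Section 4 proves (ii).

## 2. The exact likelihood and Marčenko–Pastur distributions

**Assumption (a).** $p/n\to c\in(0,\infty)$.

**Assumption (b).** The observations are independent real $N(0,\Sigma_p)$ vectors.

**Assumption (c).** The eigenvalues of $\Sigma_p$ are fixed numbers $a_1<\dots<a_k$ in the interior of $I$, with multiplicities $p_l$ such that $p_l/p\to t_l>0$.

**Assumption (d).** $c\ne1$, and the equation $c\sum_l t_la_l^2/(s-a_l)^2=1$ has no multiple real root.

The left side of this equation is strictly convex between consecutive poles and has non-zero derivative outside $[a_1,a_k]$. Hence (d) excludes at most $k$ values of $c$. Apart from $c=1$, they are the values at which two components of the limiting sample spectrum touch.

Throughout, $C$ and $b$ denote large and small positive constants that depend only on $c$, $H$ and $I$. They may change from line to line. All estimates are for sufficiently large $n$.

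### 2.1. The likelihood

Let $\phi_\sigma$ be the density of $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ when the covariance is $\operatorname{diag}(\sigma)$. With $dU$ the Haar probability measure, put
$$f_\sigma(\mathbf X)=\int_{O(p)}\phi_\sigma(U^\top\mathbf X)\,dU,\qquad \ell(\sigma)=\log f_\sigma(\mathbf X).$$
Call a function or event *spectral* if it depends only on the sample eigenvalues. The function $f_\sigma$ is spectral. Under any covariance with spectrum $\sigma$, a spectral event $\Omega$ has probability $P_\sigma(\Omega)=\int_\Omega f_\sigma$. Thus $\ell$ is the log-likelihood of the sample eigenvalues, up to a term free of $\sigma$. We write $P_0=P_{\sigma^0}$.

For symmetric $M$ with $\|M\|<1$, let $L_M$ be the likelihood ratio of $n$ observations with covariance $\Sigma^{1/2}(\mathbf I+M)\Sigma^{1/2}$ against covariance $\Sigma$. A Gaussian integral and the zonal expansion (Muirhead 1982, chapter 7) give
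$$\mathrm E_\Sigma L_ML_{M'}=\det(\mathbf I-MM')^{-n/2}=\sum_\kappa (n/2)_\kappa\frac{C_\kappa(MM')}{|\kappa|!}.\tag{1}$$
Here $\kappa$ runs over partitions, and $(n/2)_\kappa=\prod_{(i,j)\in\kappa}(n-i+2j-1)/2$.

Each $C_\kappa(MM')$ is a positive semidefinite kernel in $(M,M')$, and $\sum_{|\kappa|=d}C_\kappa(MM')=(\operatorname{tr}MM')^d$ (Faraut & Korányi 1990). For a symmetric $q\times q$ matrix $Y$, we also use
$$\int_{O(q)} C_\kappa(YUYU^\top)\,dU=\frac{C_\kappa(Y)^2}{C_\kappa(\mathbf I_q)}\tag{2}$$
and the Cauchy identity (Macdonald 1995, section VI.10), valid for $|t|\|Y\|^2<1$:
$$\sum_\kappa t^{|\kappa|}\frac{(q/2)_\kappa C_\kappa(Y)^2}{|\kappa|!\,C_\kappa(\mathbf I_q)}=\exp\sum_{i\ge1}\frac{t^i(\operatorname{tr}Y^i)^2}{2i}.\tag{3}$$

### 2.2. The sample spectrum

For spectral statistics we may take the covariance to be diagonal. The companion matrix is then
$$\bar{\mathbf S}=n^{-1}\mathbf X^\top\mathbf X=n^{-1}\sum_{j=1}^p\sigma_j\mathbf w_j\mathbf w_j^\top,$$
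with independent standard Gaussian vectors $\mathbf w_j\in\mathbb R^n$. Let $m_n(z)=n^{-1}\operatorname{tr}(\bar{\mathbf S}-z)^{-1}$.

Let $m(z)$ be the Stieltjes transform of the Marčenko–Pastur distribution $F_{p/n,H_p}$ for the companion matrix. For $z\in\mathbb C^+$, the value $\omega(z)=-1/m(z)$ is the unique solution in $\mathbb C^+$ of $g_n(\omega)=z$, where
$$g_n(s)=s+\frac1n\sum_l\frac{p_la_ls}{s-a_l},\qquad g_n'=1-\rho_n,\qquad \rho_n(s)=\frac1n\sum_l\frac{p_la_l^2}{(s-a_l)^2}.$$
We call the real roots of $\rho_n=1$ *critical points*. There are at most $2k$ of them. Let $\delta(s)$ be the distance from $s$ to the nearest one. By (d), $|\rho_n(s)-1|\ge b\delta(s)$ on $I$, and $|\rho_n(s)-1|\le C\delta(s)$ near the critical points.

We need four facts. The first follows by taking imaginary parts in $g_n(\omega)=z$. The next two express the description of the support and its square-root edges (Silverstein & Choi 1995; Knowles & Yin 2017, appendix A). The last consists of the averaged local law and eigenvalue rigidity (Knowles & Yin 2017, theorems 3.6 and 3.12), whose regularity conditions follow from (c) and (d).

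**(F1)** $|\omega(z)-a_l|^2\ge p_la_l^2/n$, and $\omega$ is bounded on bounded sets.

**(F2)** The edges $E_*=g_n(s_*)$, with $s_*$ critical, converge to distinct positive limits. For $z=E_*+iy$ and $0<y\le1$,
$$|\omega(z)-s_*|\le Cy^{1/2},\qquad|\omega(z)|\ge b,\qquad |g_n'(\omega(z))|\ge by^{1/2}.$$

**(F3)** If $s\in I$ and $\rho_n(s)<1$, then $x_0=g_n(s)$ lies in a fixed compact subset of $(0,\infty)$, and $m(x_0)=-1/s$. Its distance $\tau$ from $\operatorname{supp}F_{p/n,H_p}\cup\{0\}$ satisfies $\tau\asymp\delta(s)^2$. For real $x$ with $|x-x_0|\le\tau/2$, we have $m'(x)\asymp\tau^{-1/2}$.

**(F4)** For each $\theta>0$, the following event $\Omega_0$ has $P_0$-probability tending to one. Every non-zero sample eigenvalue is within $n^{-2/3+\theta}$ of the support, and
$$|m_n(x+iy)-m(x+iy)|\le \frac{n^\theta}{ny}\qquad(C^{-1}\le x\le C,\ \ n^{-2/3}\le y\le C).$$

## 3. The maximized likelihood ratio

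Fix a small $\varepsilon>0$, depending only on $c$, $H$ and $I$. We require that the intervals $[a_l-2\varepsilon,a_l+2\varepsilon]$ be disjoint and that $|\omega(z)-a_l|\ge2\varepsilon$. Further smallness requirements appear in Section 3.2.

Given $\sigma\in I^p$, its coordinates within $\varepsilon$ of $a_l$ form *block* $l$. Let $p_l'$ be their number, and write them as $a_l+h_j$. The other coordinates $s_1,\dots,s_r$ are called *spikes*. They lie in
$$I'=\{s\in I:\min_l|s-a_l|>\varepsilon\}.$$
We write $\sigma=(h,s)$ and define
$$\mu_{l,i}=\sum_{j\in\text{block }l}h_j^i,\qquad R(\sigma)=r+\sum_{l=1}^k\big(|p_l'-p_l|+|\mu_{l,1}|+\mu_{l,2}\big).$$
Taylor's formula gives
$$\Big|\sum_j\psi(\sigma_j)-\sum_j\psi(\sigma_j^0)\Big|\le C\|\psi\|_{C^2(I)}R(\sigma).\tag{4}$$

### 3.1. Boundedness and rates of convergence

**Theorem 1.** *Under Assumptions (a)–(d), there is a constant $\gamma>0$ such that*
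$$\sup_{\sigma\in I^p}\big\{\ell(\sigma)-\ell(\sigma^0)+\gamma R(\sigma)^2\big\}=O_P(1).\tag{5}$$
*In particular, the following hold.*

(i) $\Lambda_n:=\sup_{\sigma\in I^p}\ell(\sigma)-\ell(\sigma^0)=O_P(1)$.

(ii) *Let $\hat\sigma$ maximize $\ell$ over $I^p$, and let $\hat H$ be its spectral distribution. With both spectra in increasing order,*
$$\sup_{\|\psi\|_{C^2(I)}\le1}\Big|\int\psi\,d(\hat H-H_p)\Big|=O_P(n^{-1}),\qquad\sum_{j=1}^p(\hat\sigma_j-\sigma_j^0)^2=O_P(1).$$

(iii) *If $c<1$, statement* (i) *also holds with the supremum taken over $(0,\infty)^p$.*

As in Le Cam (1973), we divide the parameter set into pieces and compare the complexity of each piece with the power of a test against it.

Let $\delta_n=n^{-1/3+\theta}$, where $\theta\in(0,1/12)$ will be fixed in Section 3.4. The constants $C$ and $b$ do not depend on $\theta$. Call $s\in I'$ *visible* if $\rho_n(s)<1$ and $\delta(s)>\delta_n$. Partition the rest of $I'$ into *coarse intervals* as follows.

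* Cut $\{\delta>\delta_n,\ \rho_n>1\}$ according to the *level* $j=\max\{1,\lceil\log_2(1/\delta)\rceil\}$. Each level consists of at most $C$ intervals, of length at most $C2^{-j}$.
* Cut $\{\delta\le\delta_n\}$ into at most $Cn^{2\theta}$ intervals of length at most $n^{-1/3-\theta}$. These have level $\infty$.

For an integer $R\ge1$, a *cell of size $R$* is a set of spectra $\mathcal C\times Q$, with fixed block sizes, on which $R(\sigma)\le R$. Here $\mathcal C$ is any set of vectors $h$, and $Q$ is a product of $r$ intervals in $I'$. The cell is *fine* if these intervals have length at most $1/n$ and $R\le n^{2/3}$. It is *coarse* if they are coarse intervals and $R\le\log^2n$.

**Proposition 1.** *For every fine or coarse cell $\mathcal K$ of size $R$, every $T\ge R^2$ and every spectral event $\Omega$,*
$$\int_\Omega\sup_{\sigma\in\mathcal K}f_\sigma\le e^{C\sqrt T\log(2T)}\sup_{\sigma\in\mathcal K}P_\sigma(\Omega)^{1/2}+e^{-T}.$$

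For the tests, fix distinct points $z_1,\dots,z_k$ with positive real part and imaginary part $1$. Put $\bar m_\sigma=\mathrm E_\sigma m_n$ and
$$\Delta(\sigma,\sigma')=\max_{i\le k}\Big|\sum_j\frac1{1+\sigma_j\bar m_{\sigma'}(z_i)}-\sum_j\frac1{1+\sigma'_j\bar m_{\sigma'}(z_i)}\Big|.$$
We say that $\sigma'$ is *separated from $\mathcal K$ with error $\alpha$* if some spectral event $\Omega$ has $P_{\sigma'}(\Omega^c)\le\alpha$ and $\sup_{\sigma\in\mathcal K}P_\sigma(\Omega)\le\alpha$.

**Proposition 2.**

(i) *If $R(\sigma')\le\log^2n$ and $u\ge0$, then $\sigma'$ is separated from $\{\sigma:\Delta(\sigma,\sigma')\ge u\}$ with error $Ce^{-bu^2}$. Moreover, $\Delta(\sigma,\sigma^0)\ge bR(\sigma)$.*

(ii) *There is $b_0\in(0,1/4)$ with the following property. Let $j_n=\lfloor b_0\log_2n\rfloor$, $1\le j\le j_n$, $1\le R\le\log^2n$ and $\nu j\ge CR$, with $\nu$ an integer. Let $\mathcal K$ consist of the spectra with $R(\sigma)\le R$ and at least $\nu$ spikes within $2^{1-j}$ of a given critical point. Then $\sigma^0$ is separated from $\mathcal K$ with error $3e^{-b\nu j}$.*

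(iii) *If $\sigma$ has a visible spike, then $P_\sigma(\Omega_0)\le4\exp(-bn^{3\theta})$.*

### 3.2. The complexity of a cell

Average $\phi_{h,s}/\phi_{0,s}$ over rotations within each block. The result does not depend on $s$. Let $L^{(d)}_h$ be its Taylor term of degree $d$ in $h$.

**Lemma 1.** *If $R(h,s)\le R$ and $1\le R\le n^{2/3}$, then $\|L^{(d)}_h\|_{L^2(\phi_{0,s})}\le8^{-d}e^{CR^2}$.*

**Proof.** Consider first one block, of size $q=p'_l\ge p_l/2$, and put $Y=\operatorname{diag}(h_j/a_l)$. By (1) and (2), the Taylor terms are orthogonal, and the term of degree $d$ has squared norm
$$\sum_{|\kappa|=d}\frac{(n/2)_\kappa C_\kappa(Y)^2}{d!\,C_\kappa(\mathbf I_q)}.$$
Only partitions with at most $\min(n,q)$ rows contribute. A box in row $i$ contributes at most $\max(n,q)/(q-i+1)$ to the ratio $(n/2)_\kappa/(q/2)_\kappa$. Along any column, the geometric mean of $q-i+1$ is at least $(q!)^{1/q}\ge q/e$. Thus the ratio is at most $K_0^d$, with $K_0$ independent of $\varepsilon$.

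The blocks are independent, so (3) gives
$$\sum_d64^d\|L_h^{(d)}\|^2\le\exp\sum_l\sum_{i\ge1}\frac{(64K_0/a_l^2)^i\mu_{l,i}^2}{2i}.$$
We have $|\mu_{l,1}|\le R$, and $|\mu_{l,i}|\le R\varepsilon^{i-2}$ for $i\ge2$. For small $\varepsilon$, the right side is therefore at most $e^{CR^2}$. □

The next lemma is an inequality of the type of Bhattacharyya (1946), with derivatives taken along cycles. Cycles have also been used to estimate spectral moments (Kong & Valiant 2017) and to expand spiked likelihood ratios (Banerjee & Ma 2022).

Let $F$ be a bounded spectral function. Then $\sigma\mapsto\int F\phi_\sigma$ is symmetric, and holomorphic when all $\Re\sigma_j>0$. It therefore equals $\Psi(\chi_\sigma)$, where $\Psi$ is a holomorphic function of the coefficients of $\chi_\sigma(x)=\prod_j(x-\sigma_j)$.

Let $u_1,\dots,u_q$ be rational functions that vanish at infinity, such that the product of their denominators divides $\chi_\sigma$. Define
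$$B_\sigma(u_1,\dots,u_q)=\frac{\partial^q}{\partial e_1\cdots\partial e_q}\Psi\Big(\chi_\sigma\prod_{v=1}^q(1-e_vu_v)\Big)\Big|_{e=0}.$$
For fixed denominators, this is linear in each $u_v$.

Let $\partial_V$ differentiate once in each spike $s_v$, $v\in V$. Then
$$\int F\,\partial_Vf_\sigma=B_\sigma\big(\{(x-s_v)^{-1}\}_{v\in V}\big).\tag{6}$$
Let $f^{(d)}_{h,s}$ be the Taylor term of $f_{h,s}$ of degree $d$ in $h$. We have
$$\chi_{h,s}=\chi_{0,s}\exp\Big\{-\sum_{l,i}\frac{\mu_{l,i}}{i(x-a_l)^i}\Big\}.$$
Regard $\mu_{l,i}$ as a variable of weight $i$. Up to weight $d\le\min_lp'_l$, each term on the right is a polynomial in $x$. For such $d$, Taylor's formula in these variables gives
$$\int F\,\partial_Vf^{(d)}_{h,s}=\sum_{q\ge0}\frac1{q!}\sum_{\substack{l_1,\dots,l_q\\ i_1+\dots+i_q=d}}\ \prod_{t=1}^q\frac{\mu_{l_t,i_t}}{i_t}\;B_{0,s}\big(\{(x-a_{l_t})^{-i_t}\}_{t\le q},\{(x-s_v)^{-1}\}_{v\in V}\big).\tag{7}$$

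**Lemma 2.** *Suppose that $R(\sigma)\le\log^2n$ and that $\sigma=(h,s)$ has no visible spike. Let the list $u_1,\dots,u_q$ contain functions $(x-s_v)^{-1}$ with distinct indices $v$. If $h=0$, it may also contain functions $(x-a_l)^{-i}$ whose exponents sum to at most $\log^4n$. Then*
$$B_\sigma(u_1,\dots,u_q)^2\le4e\,q!\,\mathrm E_\sigma(F^2)\prod_{v=1}^q\mathcal I(u_v).$$
*Here $\mathcal I((x-a_l)^{-i})=K_1^i$, with $K_1$ independent of $\varepsilon$, and*
$$\mathcal I\big((x-s_v)^{-1}\big)=\begin{cases}C\delta(s_v)^{-2},&\delta(s_v)>\delta_n,\\ Cn^{2/3+\theta},&\delta(s_v)\le\delta_n.\end{cases}$$

**Proof.** *Step 1: a Bessel inequality.* Take $\Sigma=\operatorname{diag}(\sigma)$, and expand $L_M=\sum_\alpha L_\alpha M^\alpha$ in the entries $M_{ij}$, $i\le j$. By (1), coefficients of different degrees are orthogonal.

For $|\kappa|=d\le\sqrt n$ we have $0\le(n/2)_\kappa\le e(n/2)^d$. Hence the degree-$d$ kernel in (1) is dominated, in the positive semidefinite order, by $e(n\operatorname{tr}MM'/2)^d/d!$. The latter is diagonal in the monomials, with entries at most $en^d$. So the Gram matrix of the $L_\alpha$ with $|\alpha|=d$ has norm at most $en^d$. With $c_\alpha=\mathrm E_\sigma(FL_\alpha)$, it follows that
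$$\sum_{|\alpha|\le\sqrt n}n^{-|\alpha|}c_\alpha^2\le e\,\mathrm E_\sigma F^2.\tag{8}$$

*Step 2: cycles.* For a sequence $J=(j_1,\dots,j_i)$ of distinct indices, put
$$M^J=M_{j_1j_2}\cdots M_{j_ij_1},\qquad\chi_J(x)=\prod_{j\in J}(x-\sigma_j),\qquad\sigma_J=\prod_{j\in J}\sigma_j.$$
Let $J_1,\dots,J_q$ be disjoint, and let $M^\alpha=\prod_vM^{J_v}$. Modulo monomials that do not divide $M^\alpha$, expansion of the determinant gives
$$\det\big(x-\Sigma^{1/2}(\mathbf I+M)\Sigma^{1/2}\big)\equiv\chi_\sigma\prod_v\Big(1-\frac{\beta_v\sigma_{J_v}M^{J_v}}{\chi_{J_v}}\Big),$$
where $\beta_v=1$ if $|J_v|\le2$ and $\beta_v=2$ otherwise. Since $\mathrm E_\sigma(FL_M)$ is $\Psi$ evaluated at this determinant,
$$c_\alpha=\Big(\prod_v\beta_v\sigma_{J_v}\Big)B_\sigma(1/\chi_{J_1},\dots,1/\chi_{J_q}).$$
Each monomial comes from at most $q!\prod_v2|J_v|$ lists of sequences. Put $W(J)=\sigma_J^2/(2|J|n^{|J|})$. Summing over disjoint lists of total length at most $\sqrt n$, we obtain from (8)
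$$\sum\Big(\prod_vW(J_v)\Big)B_\sigma(1/\chi_{J_1},\dots,1/\chi_{J_q})^2\le e\,q!\,\mathrm E_\sigma F^2.\tag{9}$$

*Step 3: random representations.* We write each $u_v$, independently, as a random linear combination of functions $1/\chi_J$.

If $u_v=(x-a_l)^{-i}$, draw $i$ indices independently and uniformly from block $l$. They form a sequence $J$ with $u_v=1/\chi_J$.

If $u_v=(x-s)^{-1}$ for a spike $s$, put $d_j=\max(|s-\sigma_j|,\varepsilon)$ for each index $j$ that belongs to a block. Set
$$\tilde\rho=\frac1n\sum_j\frac{\sigma_j^2}{d_j^2},\qquad\pi_j=\frac{\sigma_j^2}{n\tilde\rho\, d_j^2}\le\frac Cn.$$
Let $K=\lceil n^{1/3}\rceil$ if $\delta(s)>\delta_n$, and $K=\lceil1/\delta_n\rceil$ otherwise. Draw $N$ uniformly from $\{K+1,\dots,2K\}$, and draw $j_1,\dots,j_N$ independently from $\pi$. With $J(i)=(j_1,\dots,j_i)$, Newton's interpolation identity reads
$$\frac1{x-s}=\sum_{i=1}^N\frac{\chi_{J(i-1)}(s)}{\chi_{J(i)}(x)}+\frac{\chi_{J(N)}(s)}{(x-s)\chi_{J(N)}(x)}.$$
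Assign the last term to the sequence obtained by inserting the index of the spike into $J(N)$ at a uniformly chosen position.

In total, $O(n^{1/3}\log^2n)$ indices are drawn. They are therefore all distinct with probability at least $1/2$. Let $\lambda_v(J)$ be the unconditional expected absolute coefficient assigned to $J$ in the representation of $u_v$. Condition on distinctness and use multilinearity to get
$$|B_\sigma(u_1,\dots,u_q)|\le2\sum\Big(\prod_v\lambda_v(J_v)\Big)\big|B_\sigma(1/\chi_{J_1},\dots,1/\chi_{J_q})\big|.$$
By (9) and the Cauchy–Schwarz inequality, it remains to show that $\sum_J\lambda_v(J)^2/W(J)\le\mathcal I(u_v)$.

*Step 4: evaluation.* For $(x-a_l)^{-i}$, this sum is at most $2i\{n/(p_l'a_l^2)\}^i\le K_1^i$.

For a spike, we have
$$\sum_j\frac{n\pi_j^2(s-\sigma_j)^2}{\sigma_j^2}\le\frac1{\tilde\rho},\qquad\sum_j\frac{n\pi_j^2}{\sigma_j^2}\le C.$$
In the last Newton term, averaging over the $N+1$ positions cancels the factor $|J|=N+1$ in $1/W(J)$. The sum is therefore at most
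$$C\sum_{i=1}^{2K}i\tilde\rho^{\,1-i}+\frac{Cn}{K^2}\sum_{N=K+1}^{2K}\tilde\rho^{-N}.\tag{10}$$
If $s$ is within $2\varepsilon$ of an atom, then $\tilde\rho\ge2$ for small $\varepsilon$. Otherwise Taylor's formula gives $\tilde\rho=\rho_n(s)+O(n^{-1}\log^2n)$.

If $\delta(s)>\delta_n$, it follows that $\tilde\rho\ge1+b\delta(s)$, and (10) is at most $C\delta(s)^{-2}+Cn\exp(-bn^\theta)$. If $\delta(s)\le\delta_n$, then $\tilde\rho\ge1-C\delta_n$, and (10) is at most $C(\delta_n^{-2}+n\delta_n)$. These give the stated bounds. □

**Proof of Proposition 1.** We first show that, for each $h\in\mathcal C$,
$$\int_\Omega\sup_{s\in Q}f_{h,s}\le(CR)^R\sup_{\mathcal K}P_\sigma(\Omega)^{1/2},\qquad\int\sup_{s\in Q}|f^{(d)}_{h,s}|\le4^{-d}e^{CR^2}.\tag{11}$$

In a fine cell, $\phi_{h,s}\le C^r\phi_{h,s^\circ}$ pointwise, where $s^\circ$ is the upper corner of $Q$. Also, $f^{(d)}_{h,s}$ is the Haar average of $L_h^{(d)}\phi_{0,s}$. With Lemma 1, this proves (11), even with $8^{-d}$ in place of $4^{-d}$.

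In a coarse cell $Q=\prod_vI_v$, iterate the one-dimensional Sobolev inequality to get
$$\sup_Q|u|\le\sum_{V\subset\{1,\dots,r\}}\Big(\prod_{v\in V}|I_v|\Big)\frac1{|Q|}\int_Q|\partial_Vu|.\tag{12}$$
By construction, $|I_v|^2\mathcal I((x-s_v)^{-1})\le C$ on $Q$. For each $s$, apply (6) and Lemma 2 with $F=1_\Omega\operatorname{sign}(\partial_Vf_{h,s})$. Since $r\le R$, (12) gives the first bound in (11).

For the second bound, suppose first that $d\le\log^4n$. Apply (7) and Lemma 2 with $F=\operatorname{sign}(\partial_Vf^{(d)}_{h,s})$. For small $\varepsilon$ we have $\sum_{l,i}|\mu_{l,i}|(16K_1)^{i/2}\le CR$. Using $(q+r)!\le2^{q+r}q!\,r!$, we obtain
$$\int\sup_Q|f^{(d)}_{h,s}|\le C^{r+1}4^{-d}\sum_{q\ge0}\frac{(CR)^q\sqrt{(q+r)!}}{q!}\le4^{-d}e^{CR^2}.$$
If $d>\log^4n$, split $Q$ into at most $(Cn)^r\le2^d$ fine boxes and use the bound with $8^{-d}$. This proves (11).

Next consider the polynomials in $h$ of degree at most $D$ that are symmetric within each block. An integer $d$ has at most $e^{C\sqrt d}$ partitions, so this space has dimension $N_D\le e^{C\sqrt D}$. There are points $h^1,\dots,h^N\in\mathcal C$, with $N\le N_D$, such that every polynomial $P$ in the space satisfies
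$$\sup_{\mathcal C}|P|\le2\sum_{i=1}^N|P(h^i)|.\tag{13}$$
To see this, take a basis of the restrictions to $\mathcal C$, choose points whose evaluation determinant is at least half its supremum in absolute value, and apply Cramer's rule. This is the classical Auerbach construction, also known as a barycentric spanner (Awerbuch & Kleinberg 2008).

Let $\mathcal E=\sum_{d>D}\sup_{\mathcal K}|f^{(d)}_{h,s}|$. Applying (13) in each degree, and then (11), gives
$$\int\mathcal E\le\sum_{d>D}2N_d4^{-d}e^{CR^2}\le C2^{-D}e^{CR^2}.$$
Applying (13) to $\sum_{d\le D}f^{(d)}_{h,s}$ gives
$$\sup_{\mathcal K}f_\sigma\le2\sum_{i=1}^N\sup_{s\in Q}f_{h^i,s}+(2N+1)\mathcal E.$$
Take $D$ to be a large multiple of $\lceil T\rceil$, integrate over $\Omega$, and use (11). □

### 3.3. Construction of the tests

**Proof of Proposition 2.** We begin with resolvent estimates. Let $\Re z$ lie in a fixed compact subset of $(0,\infty)$, and let $\eta\le|\Im z|\le1$. Write $O_\eta(y)$ for a quantity bounded by $C\eta^{-C_0}y$, where $C_0$ is an absolute constant. Choose $b_0$ so small that all such powers of $\eta^{-1}$ below are at most $n^{1/8}$ when $\eta\ge4^{-j_n}$. We consider only such $\eta$.

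Put $\mathbf G(z)=(\bar{\mathbf S}-z)^{-1}$ and $\xi_j(z)=\mathbf w_j^\top\mathbf G(z)\mathbf w_j/n$. Consider
$$\mathbf A=n^{-1/2}\begin{pmatrix}0&\mathbf X\\ \mathbf X^\top&0\end{pmatrix}.$$
Then $\log\det(\bar{\mathbf S}-z)$ and $\log\det(\mathbf A-\sqrt z)$ differ by a non-random term, and $\sigma_j\xi_j=1+\sqrt z\,[(\mathbf A-\sqrt z)^{-1}]_{jj}$. Differentiating in the Gaussian entries gives the following global bounds.

* The gradients of $\log\det(\bar{\mathbf S}-z)$ and $nm_n(z)$ have norm $O_\eta(1)$.
* The Hessian of $\log\det(\bar{\mathbf S}-z)$ has operator norm $O_\eta(n^{-1})$.
* Both $\xi_j$ and $\xi'_j=d\xi_j/dz$ are $O_\eta(1)$, with gradients of norm $O_\eta(n^{-1/2})$.

By Gaussian concentration, the gradient bounds also bound the centred $L^4$ norms.

For smooth $Z$, integration by parts in $\mathbf w_j$ gives
$$\mathrm E\big[\{\xi_j(1+\sigma_jm_n)-m_n+\sigma_j\xi_j'/n\}Z\big]=n^{-1}\mathrm E\big[(\mathbf G\mathbf w_j)^\top\nabla_{\mathbf w_j}Z\big].\tag{14}$$
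Take $Z=1$. Since $|\Im\bar m_\sigma|\ge b\eta$ and $\sum_j\sigma_j\xi_j=n(1+zm_n)$, we obtain, for every $\sigma\in I^p$,
$$\mathrm E\xi_j=\frac{\bar m_\sigma}{1+\sigma_j\bar m_\sigma}+O_\eta(n^{-1}),\qquad n(1+z\bar m_\sigma)=p-\sum_j\frac1{1+\sigma_j\bar m_\sigma}+O_\eta(1).\tag{15}$$

By (4), the second equation implies $g_n(-1/\bar m_\sigma)=z+O_\eta(\{1+R(\sigma)\}/n)$. As in Haagerup & Thorbjørnsen (2005), we now use uniqueness of the solution at the perturbed point, together with $|m'(z)|\le|\Im z|^{-2}$. This gives
$$\bar m_\sigma(z)=m(z)+O_\eta(n^{-1}\log^2n)\qquad\text{if }R(\sigma)\le C\log^2n.\tag{16}$$

(i) Subtracting the second equations in (15) for $\sigma$ and $\sigma'$ gives
$$\Delta(\sigma,\sigma')\le Cn\max_i|\bar m_\sigma(z_i)-\bar m_{\sigma'}(z_i)|+C.$$
For large $u$, the event $\{n\max_i|m_n(z_i)-\bar m_{\sigma'}(z_i)|\le bu\}$ therefore has the required errors, by Gaussian concentration. For bounded $u$ the assertion is trivial.

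By (16), the numbers $y_i=\bar m_{\sigma'}(z_i)$ converge to distinct points of $\mathbb C^+$. The real span of $1$ and the real and imaginary parts of $(1+xy_i)^{-1}$ is
$$\Big\{P(x)\Big/\prod_i|1+xy_i|^2:\ \deg P\le2k\Big\}.$$
It contains
$$\psi_0(x)=\prod_l(x-a_l)^2\Big/\prod_i|1+xy_i|^2.$$
It also contains functions for which one of the $2k$ numbers $\psi(a_l),\psi'(a_l)$ equals $1$ and the others vanish. The coefficients of all these functions stay bounded as $n\to\infty$.

Take $\sigma'=\sigma^0$. The function $\psi_0$ shows that $r+\sum_l\mu_{l,2}\le C\Delta$. The interpolating functions and Taylor's formula then show that $|p'_l-p_l|+|\mu_{l,1}|\le C\Delta$.

(ii) Let $s_*$ be the critical point. Put $\eta=4^{-j}$, $\zeta=E_*+i\eta$ and
$$Y=\log|\det(\bar{\mathbf S}-\zeta)|.$$

*The mean.* Order the coordinates so that all but at most $CR$ of them lie in the same block for $\sigma$ and $\sigma^0$. Then $\|\sigma-\sigma^0\|_1\le C\sqrt{nR}$, and $R(\cdot)\le CR$ along the segment joining them. Since $\partial\mathrm EY/\partial\sigma_i=\Re\,\mathrm E\xi_i(\zeta)$, integrating (15) and (16) along this segment gives
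$$\mathrm E_\sigma Y-\mathrm E_0Y=\sum_i\log|\sigma_i-\omega(\zeta)|-\sum_i\log|\sigma_i^0-\omega(\zeta)|+o(1).$$
By (F1), the summand is bounded above, and it is bounded in $C^2$ on the blocks. By (F2), each of the $\nu$ specified spikes contributes at most $C-j\log2$. Hence, for $\sigma\in\mathcal K$,
$$\mathrm E_\sigma Y-\mathrm E_0Y\le CR-\nu j\log2\le-\nu j/2.\tag{17}$$

*The variance.* Let $R(\sigma)\le\log^2n$. In (14), take $z=E_*+iy$ with $\eta\le y\le1$, and let $Z$ be $\log\det(\bar{\mathbf S}-\bar\zeta)$ minus its mean. Then $\nabla_{\mathbf w_i}Z=2\sigma_i\mathbf G(\bar\zeta)\mathbf w_i/n$. The moment bounds above and (15) turn (14) into
$$(1+\sigma_i\bar m_\sigma)\mathrm E(\xi_iZ)-\frac{\mathrm E(m_nZ)}{1+\sigma_i\bar m_\sigma}=\frac{2\sigma_i}n\,\frac{\mathrm E\xi_i(z)-\mathrm E\xi_i(\bar\zeta)}{z-\bar\zeta}+O_\eta(n^{-3/2}).$$
Multiply by $\sigma_i/(1+\sigma_i\bar m_\sigma)$ and sum over $i$. Use (4), (15) and (16), together with the identity
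$$z-\frac1n\sum_l\frac{p_la_l}{(1+a_lm)^2}=\omega g_n'(\omega).$$
With $\omega=\omega(z)$, the result is
$$\omega g_n'(\omega)\,\mathrm E\{nm_n(z)Z\}=\frac{m(z)-m(\bar\zeta)}{z-\bar\zeta}\,\frac2n\sum_l\frac{p_la_l^2}{\{1+a_lm(z)\}^2\{1+a_lm(\bar\zeta)\}}+O_\eta(n^{-1/2}).$$
By (F1) and (F2), $|\mathrm E\{nm_n(z)Z\}|\le C/y$.

The derivative of $\log\det(\bar{\mathbf S}-z)$ in $z$ is $-nm_n(z)$, and its variance at $y=1$ is bounded. Integrating over $y\in[\eta,1]$ gives
$$\mathrm E|Z|^2\le C(\mathrm E|Z|^2)^{1/2}+Cj.$$
Thus $\operatorname{var}Y\le Cj$.

*Exponential moments.* We use the Gaussian covariance representation, as in Chatterjee (2009). Let $\mathbf w'$ be an independent copy of $\mathbf w=(\mathbf w_1,\dots,\mathbf w_p)$, and put
$$\Gamma(\mathbf w)=\int_0^1\big\langle\nabla Y(\mathbf w),\,\mathrm E'\nabla Y(u\mathbf w+\sqrt{1-u^2}\,\mathbf w')\big\rangle\,du.$$
Then $\mathrm E\Gamma=\operatorname{var}Y$ and $\operatorname{cov}(Y,e^{tY})=t\mathrm E(\Gamma e^{tY})$. The gradient and Hessian bounds show that $\Gamma$ is $O_\eta(n^{-1})$-Lipschitz.

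For $|t|\le1$, the law tilted by $e^{tY}$ has relative entropy $O_\eta(1)$, by the logarithmic Sobolev inequality. By the Gaussian transport inequality, the tilted mean of $\Gamma$ is therefore $\operatorname{var}Y+O_\eta(n^{-1})$. Integrating in $t$ gives
$$\log\mathrm Ee^{t(Y-\mathrm EY)}\le Ct^2j+1.$$
Together with (17), Chernoff's bound with a small fixed $|t|$ shows that $\Omega=\{Y\ge\mathrm E_0Y-\nu j/4\}$ has the required errors.

(iii) Let $s$ be a visible spike, and take $x_0$ and $\tau$ from (F3). Then $n\tau^{3/2}\ge bn^{3\theta}$. On $\Omega_0$, no eigenvalue of $\bar{\mathbf S}$ lies within $\tau/2$ of $x_0$.

For real $x$ with $|x-x_0|\le\tau/4$, apply (F4) first at $x+i\tau$ and then at $x+in^{-\theta}\tau$. On $\Omega_0$ this gives
$$m_n'(x)\le C\tau^{-1}\Im m_n(x+i\tau)\le C\tau^{-1/2},\qquad|m_n(x)-m(x)|\le Cn^{-\theta}\tau^{1/2}.$$

Write $\bar{\mathbf S}=\mathbf S'+s\mathbf w\mathbf w^\top/n$, where $\mathbf w$ is the vector belonging to the spike. Choose
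$$x_-\in[x_0-\tau/4,\,x_0-\tau/8],\qquad x_+\in[x_0+\tau/8,\,x_0+\tau/4]$$
as far as possible from the spectrum of $\mathbf S'$, and put $\mathbf G_\pm=(\mathbf S'-x_\pm)^{-1}$.

On $\Omega_0$, interlacing leaves at most one eigenvalue of $\mathbf S'$ within $\tau/2$ of $x_0$, so $\|\mathbf G_\pm\|\le16/\tau$. Interlacing also shows that $\operatorname{tr}\mathbf G_\pm^i$ and $\operatorname{tr}\mathbf G(x_\pm)^i$ differ by at most $C\tau^{-i}$, for $i=1,2$. Since $1+sm(x_0)=0$, (F3) now shows that $\Omega_0$ implies
$$\pm\Big(1+\frac sn\operatorname{tr}\mathbf G_\pm\Big)\ge b\tau^{1/2},\qquad\operatorname{tr}\mathbf G_\pm^2\le Cn\tau^{-1/2},\qquad\|\mathbf G_\pm\|\le16/\tau.\tag{18}$$

The event (18) depends only on $\mathbf S'$. Condition on any $\mathbf S'$ satisfying it. By the Hanson–Wright inequality, outside an event of probability $4\exp(-bn\tau^{3/2})$, the function
$$x\mapsto1+\frac sn\,\mathbf w^\top(\mathbf S'-x)^{-1}\mathbf w$$
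is negative at $x_-$ and positive at $x_+$. It tends to $+\infty$ to the left of each pole, so it has a zero in $(x_-,x_+)$. This zero is an eigenvalue of $\bar{\mathbf S}$, and $\Omega_0$ fails. □

### 3.4. Proof of Theorem 1

For any set $\mathcal K$ of spectra, spectral event $\Omega$ and real $y$, Markov's inequality gives
$$P_{\sigma'}\Big\{\sup_{\mathcal K}\ell-\ell(\sigma')\ge y\Big\}\le P_{\sigma'}(\Omega^c)+e^{-y}\int_\Omega\sup_{\mathcal K}f_\sigma.\tag{19}$$
Group the spectra according to the integer $R$ for which $R-1\le R(\sigma)<R$. We apply (19) with $\sigma'=\sigma^0$ and $y=x-\gamma R^2$, where $x\ge0$. There are four cases.

*Case 1: $R\le\log^2n$ and no spike is visible.* Divide these spectra into coarse cells according to $R$, the block sizes and the intervals containing the spikes. For each cell, put
$$J=\max_{1\le j\le j_n}\ j\cdot\#\{\text{spikes of level at least }j\},\qquad T=R^2+J.$$
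If $J$ exceeds a large multiple of $R$, the maximizing $j$ is large. Then at least $J/(2kj)$ of the intervals lie within $2^{1-j}$ of one critical point, and Proposition 2(ii) applies. Otherwise $T\le CR^2$.

Using the better of the tests in Proposition 2(i) and (ii), we can therefore separate $\sigma^0$ from the cell with error $Ce^{-b_1T}$. Here $b_1\in(0,1]$ does not depend on $\theta$. We take it small enough to serve in Cases 2 and 4 as well, and set $\gamma=b_1/4$.

Apply Proposition 1 once with this test and once with $\Omega$ the whole space. The probability in (19) is then at most
$$\min\{Ce^{-b_1T/8},\ C_Te^{-x}\},\tag{20}$$
where $C_T$ does not depend on $n$.

We now count the cells with a given $T$. There are at most $(2R+1)^k$ choices of block sizes. A spike of level below $j_n$ has level at most $J$, and so has at most $CJ$ possible intervals. At most $J/j_n$ spikes have level at least $j_n$, and each has at most $Cn^{2\theta}$ possible intervals. The number of cells is thus at most
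$$\exp\{C\sqrt T\log(2T)+C\theta T\}.$$
Fix $\theta$ so small that this is at most $Ce^{b_1T/16}$. By dominated convergence in $T$, the sum of (20) over all cells tends to zero as $x\to\infty$, uniformly in large $n$.

*Case 2: $\log^2n<R\le n^{2/3}$.* Use fine cells, $T=R^2$ and Proposition 2(i). For each $R$ there are at most $(2R+1)^k(Cn)^R\le e^{b_1T/16}$ cells, and (20) holds for each. The total probability tends to zero.

*Case 3: $R\le\log^2n$ and some spike is visible.* Cover these spectra by at most $e^{C\log^3n}$ fine cells, each having one interval that consists of visible points. Apply (19) to their union with $\Omega=\Omega_0$, and Proposition 1 to each cell with $T=\log^5n$. By Proposition 2(iii), the probability is at most
$$P_0(\Omega_0^c)+e^{C\log^4n}\big(e^{-bn^{3\theta}}+e^{-\log^5n}\big)\to0.$$

*Case 4: $R>n^{2/3}$.* Round every coordinate up to a grid in $I$ of mesh at most $1/n$, obtaining $\sigma^\circ$. Then $f_\sigma\le C^pf_{\sigma^\circ}$, and $\Delta(\sigma^\circ,\sigma^0)\ge bR-C$. There are at most $(Cn)^p$ rounded spectra. By Proposition 2(i), the probability is at most
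$$\sum_{R>n^{2/3}}(Cn)^pe^{-3b_1R^2/4}\to0.$$

The four cases prove (5), and hence (i). They also give $R(\hat\sigma)=O_P(1)$. The first assertion of (ii) follows from (4). For the second, match coordinates within blocks as far as possible. The sum of squared differences is then at most $CR(\hat\sigma)$, and sorting can only decrease it.

For (iii), note that $\phi_\sigma(U^\top\mathbf X)$, as a function of $\sigma_j$, increases up to $(U^\top\mathbf S_nU)_{jj}$ and decreases thereafter. The unrestricted supremum is therefore attained with all $\sigma_j$ between the extreme eigenvalues of $\mathbf S_n$. When $c<1$, these lie in a fixed compact subinterval of $(0,\infty)$ with probability tending to one (Bai & Yin 1993). Apply (i) with $I$ containing that interval. □

## 4. Estimation of the model order

Let $\Theta_q$ be the set of spectra in $I^p$ with at most $q$ distinct values. For a non-random penalty $d_n\ge0$, define
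$$\hat k_n=\arg\max_{1\le q\le p}\Big\{\sup_{\sigma\in\Theta_q}\ell(\sigma)-qd_n\Big\},$$
taking the smallest maximizer.

**Theorem 2.** *Suppose that Assumptions (a)–(d) hold.*

(i) *If $d_n\to\infty$ and $d_n/n^2\to0$, then $P_0(\hat k_n=k)\to1$.*

(ii) *If $\liminf d_n<\infty$, then $\limsup P_0(\hat k_n\ne k)>0$.*

(iii) *If $\limsup d_n/n^2>0$, then $\hat k_n$ is inconsistent for some population of order two satisfying the assumptions.*

**Proof.** (i) Since $\sigma^0\in\Theta_k$, the event $\hat k_n>k$ implies $\Lambda_n\ge d_n$. Its probability tends to zero by Theorem 1.

A spectrum with fewer than $k$ values has an empty block, so that $R(\sigma)\ge\min_lp_l$. By (5), its log-likelihood is at most $\ell(\sigma^0)-bn^2+O_P(1)$, uniformly over such spectra. Hence $P_0(\hat k_n<k)\to0$.

(ii) Suppose that $d_n\le d$ along a subsequence. For fixed $v\ge1$, split the first block of $\sigma^0$ into two constant parts whose sizes differ by at most one, with $\mu_{1,1}=0$ and $\mu_{1,2}=v$. This defines $\sigma^v\in\Theta_{k+1}$ with $R(\sigma^v)=v$. Lemma 1 and Jensen's inequality give
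$$\mathrm E_0(f_{\sigma^v}/f_{\sigma^0})^2\le e^{Cv^2}.\tag{21}$$
Thus $P_{\sigma^v}$ is contiguous to $P_0$ on spectral events, and (5) also holds under $P_{\sigma^v}$. Moreover,
$$P_{\sigma^v}\{\ell(\sigma^v)<\ell(\sigma^0)-\log n\}\le1/n.$$
So, with $P_{\sigma^v}$-probability tending to one, every spectrum with $R(\sigma)>\log n$ has log-likelihood below $\ell(\sigma^v)-d-1$.

If $\sigma\in\Theta_k$ and $R(\sigma)\le\log n$, then $\sigma$ has no spikes and its blocks are constant. Hence $\sum_l\mu_{l,2}=O(n^{-1}\log^2n)$. The function $\psi_0$ from the proof of Proposition 2(i) gives $\Delta(\sigma,\sigma^v)\ge bv$. The interpolating functions give $\Delta(\sigma,\sigma^v)\ge bR(\sigma)-Cv$. Together, these yield
$$\Delta(\sigma,\sigma^v)\ge b\{v+R(\sigma)\},$$
with $b$ independent of $v$.

For each integer $R$, the spectra in question with $R-1\le R(\sigma)<R$ form at most $(2R+1)^k$ cells. Apply (19) with $\sigma'=\sigma^v$, Proposition 2(i), and Proposition 1 with $T=(v+R)^2$. We obtain
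$$P_{\sigma^v}\Big\{\sup_{\Theta_k}\ell\ge\ell(\sigma^v)-d\Big\}\le Ce^d\sum_{R\ge1}R^ke^{-b(v+R)^2}+o(1).$$
For a large fixed $v$, this is eventually less than $1/2$. By (21) and the Cauchy–Schwarz inequality, the complementary event has $P_0$-probability at least $e^{-Cv^2}/4$. On that event, and along the subsequence, order $k+1$ is strictly preferred to order $k$.

(iii) Take $k=2$. Differentiating $\phi_\sigma$ shows that
$$|\ell(\sigma^0)-\ell(a_1,\dots,a_1)|\le C_I\,n(p+\operatorname{tr}\mathbf S_n)(a_2-a_1),$$
where $C_I$ depends only on $I$. If $a_2-a_1$ is small enough, Assumption (d) holds. By Theorem 1, the gain of order two over order one is then less than $d_n$ along a subsequence, with probability tending to one. □

The alternatives in (21) also show that the rates in Theorem 1(ii) cannot be improved locally. They are contiguous to $\sigma^0$, lie at squared distance $v$ from it, and change the second spectral moment by $v/p$.

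## 5. Concluding remarks

Under Assumptions (a)–(d), fitting all $p$ population eigenvalues raises the exact log-likelihood by only $O_P(1)$. For this likelihood, Theorem 2 answers the question about the penalty rate raised by Bai, Chen & Yao (2010).

The proof indicates why a divergence like that found by Hartigan (1985) does not occur. A spike can approach a critical point through about $\log n$ scales. However, its multiplicity is an integer, so its weight cannot be reduced to hide it. At level $j\le j_n$ it is detected with error exponentially small in $j$, and these errors are summable.

Several questions are not settled here. We have not identified a limiting distribution for $\Lambda_n$, and we have not treated the exceptional values of $c$ or non-Gaussian data. The results concern the exact maximizer and do not provide an algorithm for computing it.
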